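\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of Superlinear Convergence for the Krylov Subspace
Approximation to Semidefinite Differential Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin projection of the differential Riccati equation
$\dot X = AX + XA^T + Q - XSX$, $X(0)=X_0$, onto a block Krylov subspace.
The matrices $X_0$, $Q$ and $S$ are symmetric positive semidefinite, and the
projected equation is solved exactly. We give a short, self-contained proof of
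the superlinear convergence theorem of Koskela and Mena, by comparing the costs
of two linear control problems driven by the same control. No Gr\"onwall
argument is needed, and the error constant grows at most linearly in $\norm{S}$
instead of exponentially. When the logarithmic norm $\mu(A)$ is nonpositive, our
bound implies theirs as stated. When $\mu(A)>0$, it implies theirs with an
additional factor $\ee^{2t\mu(A)}$, and an example shows that the statement is
false without this factor.
\end{abstract}

\section{Introduction}

Differential Riccati equations (DREs) describe the optimal cost of linear
quadratic regulator (LQR) problems with a finite horizon. Our argument takes
place on the control side, so we begin with that problem. Given a horizon
$t \geq 0$ and an initial state $x \in \mathbb{R}^n$, one minimizes
\begin{equation} \label{eq:cost}
J(u) = \norm{Z^T y(t)}^2
 + \int_0^t \big( \norm{C^T y(s)}^2 + \norm{u(s)}^2 \big) \dd s
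\end{equation}
over continuous controls $u$ on $[0,t]$, where the state $y$ solves
\begin{equation} \label{eq:state}
\dot y(s) = A^T y(s) + B u(s), \qquad y(0) = x.
\end{equation}
Here $A \in \mathbb{R}^{n\times n}$, and $Z$, $C$, $B$ are real matrices with
$n$ rows. The associated DRE is
\begin{equation} \label{eq:DRE}
\dot X = AX + XA^T + Q - XSX, \qquad X(0) = X_0,
\end{equation}
with $X_0 = ZZ^T$, $Q = CC^T$ and $S = BB^T$. Every symmetric positive
semidefinite $S$ has this form, and we assume nothing about ranks.

For large $n$, Koskela and Mena~\cite{KM} approximate $X(t)$ by a matrix
$X_k(t)$, obtained by projecting \eqref{eq:DRE} onto the $k$th block Krylov
subspace generated by $A$ and $[\,Z \;\, C\,]$. As in their error analysis, we
take the projected equation to be solved exactly. Write
$\omega = \max\{0,\mu(A)\}$ and
\begin{equation} \label{eq:alpha_beta}
\begin{aligned}
\alpha(t) &= \ee^{2t\omega}\norm{X_0} + t\varphi_1(2t\omega)\norm{Q}, \\
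\beta_k(t) &= \norm{A}^k \left( \frac{t^k}{k!}\norm{X_0}
 + \frac{t^{k+1}}{(k+1)!}\norm{Q} \right),
\end{aligned}
\end{equation}
where $\mu$ and $\varphi_1$ are recalled at the end of this section. Their main
theorem~\cite[Thm.~4.5]{KM} states that\footnote{All statements and numbers
quoted from \cite{KM} are those of the arXiv version. We have not compared them
with the journal version.}
\begin{equation} \label{eq:KM}
\norm{X(t) - X_k(t)} \leq c(t)\,\beta_k(t),
\end{equation}
where
\begin{equation} \label{eq:KM_constant}
\begin{aligned}
c(t) &= 4\big(1 + 2\norm{S}\alpha(t)\,\ee^{t\omega} c_2(t)\big)\,
 \ee^{t\norm{S}\alpha(t)}, \\
c_2(t) &= 1 + t\norm{S}\alpha(t)\,
 \varphi_1\big(t\norm{S}\alpha(t)\,\ee^{t\omega}\big).
\end{aligned}
\end{equation}
Their proof, the only one known to us, first treats the case $S=0$. It then
bounds the Krylov error applied to $\ee^{sA}Z$ and $\ee^{sA}C$, and extends this
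to the Krylov error applied to $X(s)$ by substituting a nonlinear integral
equation into itself and using Gr\"onwall's lemma. A second Gr\"onwall argument
gives the error of $X_k(t)$.

We prove, for every $A$, every $k \geq 1$ and every $t \geq 0$, that
\begin{equation} \label{eq:main}
\norm{X(t) - X_k(t)} \leq
2\,\ee^{2t\omega}\Big(1 + \sqrt{t\norm{S}\alpha(t)}\Big)^2 \beta_k(t).
\end{equation}
The idea is that $x^TX(t)x$ and $x^TX_k(t)x$ are the minima of two cost
functionals over one bounded set of controls. For a fixed control the state
equations are linear, so the difference of the costs is bounded directly by the
Krylov error for the matrix exponential. The quadratic term of the DRE never has
to be estimated.

The right hand side of \eqref{eq:main} is at most
$\ee^{2t\omega}c(t)\beta_k(t)$. Hence \eqref{eq:KM} follows as stated when
$\mu(A) \leq 0$. When $\mu(A) > 0$, \emph{the bound \eqref{eq:KM} is false in
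general}, and the factor $\ee^{2t\omega}$ is a necessary correction
(Subsection~\ref{subsec:example}). This factor is present in the bound
of~\cite[Thm.~4.1]{KM} for $S=0$ and in the intermediate estimates of the
appendix of~\cite{KM}, but it is missing from \eqref{eq:KM_constant}.

The ingredients of our proof are known. The representation of the optimal cost
by the DRE goes back to Kalman~\cite{Kalman}. Estimating Riccati errors through
the underlying control problems is an established technique for spatial
discretizations of parabolic equations; see Kroller and Kunisch~\cite{KK}.
G\"uldo\u{g}an, Hached, Jbilou and Kurulay~\cite[Thm.~4 and Sec.~6]{GHJK}
observed, for extended Krylov subspaces, that the projected solution satisfies a
perturbed DRE and gives the optimal cost of a reduced LQR problem.
Simoncini~\cite{Simoncini} compares reduced and unreduced costs for the
algebraic Riccati equation, and Stillfjord~\cite{Stillfjord} uses output and
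input--output maps to carry singular value bounds from Lyapunov to Riccati
equations. Factorial error bounds for the Krylov approximation of the
exponential are due to Gallopoulos and Saad~\cite{GS,Saad}. We use the residual
approach to that error~\cite{BGH}, in a block form of a bound of Jawecki,
Auzinger and Koch~\cite[Thm.~1]{JAK}. Our contribution is to combine these ideas
into a short proof of \eqref{eq:main}. An error bound of a different kind, in
terms of the Riccati residual and under stability and smallness assumptions, is
given by Kirsten and Simoncini~\cite[Prop.~5.3]{KS}.

Sections~\ref{sec:prelim} and~\ref{sec:krylov} each contain one lemma, the first
on the LQR problem and the second on the matrix exponential. Both are proved in
full. Section~\ref{sec:error} derives \eqref{eq:main} and compares it with
\eqref{eq:KM}, and Section~\ref{sec:conclusions} gives conclusions.

\paragraph{Notation and definitions.}
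We write $\norm{\cdot}$ for the Euclidean and spectral norms, so that
$\norm{Z}^2 = \norm{X_0}$, $\norm{C}^2 = \norm{Q}$ and $\norm{B}^2 = \norm{S}$.
The range of a matrix $M$ is $\mathrm{R}(M)$. The logarithmic norm of a real
square matrix is $\mu(M) = \max_{\norm{x}=1} x^TMx = \mu(M^T)$. We use the
standard inequality $\norm{\ee^{sM}} \leq \ee^{s\mu(M)}$ for $s \geq 0$, which
holds because $\ee^{-2s\mu(M)}\norm{\ee^{sM}x}^2$ has a nonpositive derivative.
Finally, $\varphi_1(z) = \int_0^1 \ee^{sz} \dd s$. This function is increasing
and $\varphi_1(0)=1$, so
$\varphi_1(2t\omega) = \max\{1,\varphi_1(2t\mu(A))\}$ and our $\alpha(t)$ is the
one used in~\cite{KM}.

\section{Preliminaries} \label{sec:prelim}

Everything we need about the DRE comes from the classical completion of squares.

\begin{lemma}[Variational representation of the solution] \label{lem:LQR}
The solution of \eqref{eq:DRE} exists and is symmetric for all $t \geq 0$. For
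every unit vector $x$,
\begin{equation} \label{eq:min}
x^T X(t) x = \min_{u \in \mathcal{U}} J(u), \qquad
\mathcal{U} = \Big\{ u \text{ continuous} \, : \,
 \int_0^t \norm{u(s)}^2 \dd s \leq \alpha(t) \Big\}.
\end{equation}
This remains true, with the same set $\mathcal{U}$, if $A$ is replaced in
\eqref{eq:state} and \eqref{eq:DRE} by any real matrix of logarithmic norm at
most $\omega$.
\end{lemma}

\begin{proof}
Let $[0,t^*)$ be the maximal interval of existence of $X$, and let $t<t^*$.
Since $X^T$ also solves \eqref{eq:DRE}, uniqueness gives $X = X^T$. By
\eqref{eq:state} and \eqref{eq:DRE}, with $y = y(s)$ and $u = u(s)$,
\[
\frac{\mathrm{d}}{\mathrm{d}s}\, y^T X(t-s)\, y
= \norm{u + B^T X(t-s) y}^2 - \norm{u}^2 - \norm{C^T y}^2 .
\]
Integration over $[0,t]$ gives
\[
J(u) = x^T X(t) x + \int_0^t \norm{u(s) + B^T X(t-s) y(s)}^2 \dd s .
\]
The integral vanishes for the feedback control $u_*(s) = -B^T X(t-s) y(s)$,
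which is well defined because it turns \eqref{eq:state} into a linear equation
for $y$. Thus $u_*$ minimizes $J$ over all controls, and
\[
0 \leq \int_0^t \norm{u_*(s)}^2 \dd s \leq J(u_*) = x^T X(t) x \leq J(0)
\leq \ee^{2t\omega}\norm{X_0} + \norm{Q}\int_0^t \ee^{2s\omega} \dd s
= \alpha(t).
\]
Hence $u_* \in \mathcal{U}$, which proves \eqref{eq:min}. The same chain shows
that $\norm{X(t)} \leq \alpha(t)$, so $t^* = \infty$. The only property of $A$
that we used is $\mu(A) \leq \omega$.
\end{proof}

\section{The Krylov subspace approximation} \label{sec:krylov}

Let $k \geq 1$, and let $V_k$ be a real matrix with orthonormal columns whose
range contains the block Krylov subspace
$\mathcal{K}_k(A,[\,Z \;\, C\,])$, that is, the span of the columns of $A^jZ$
and $A^jC$ for $0 \leq j \leq k-1$. Set
\[
P = V_kV_k^T, \qquad H_k = V_k^T A V_k, \qquad A_k = PAP = V_kH_kV_k^T .
\]
Then $\norm{A_k} \leq \norm{A}$. Also $\mu(A_k) \leq \omega$, because
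$x^TA_kx = (Px)^TA(Px) \leq \omega\norm{x}^2$.

\subsection{Approximation of the matrix exponential}

For a single vector and $\mu(A) \leq 0$, the next bound for the Arnoldi
approximation follows from~\cite[Thm.~1]{JAK}. Taylor's formula gives the
general case.

\begin{lemma} \label{lem:exp}
For $W \in \{Z,C\}$ and $s \geq 0$,
\[
\norm{\ee^{sA}W - \ee^{sA_k}W}
\leq \ee^{s\omega}\, \frac{s^k\norm{A}^k}{k!}\, \norm{W}.
\]
\end{lemma}

\begin{proof}
For $0 \leq j \leq k-1$ we have $PA^jW = A^jW$, and therefore $A_k^jW = A^jW$ by
induction. The columns of $\ee^{sA_k}W$ lie in $\mathrm{R}(P)$, so the residual
can be written as
\[
r(s) := (A - A_k)\,\ee^{sA_k}W = (I-P)A\,\ee^{sA_k}W .
\]
It follows that $r^{(j)}(0) = (I-P)A^{j+1}W = 0$ for $0 \leq j \leq k-2$, and
that $\norm{r^{(k-1)}(s)} \leq \ee^{s\omega}\norm{A}^k\norm{W}$. Integrating
$k-1$ times and using $\omega \geq 0$, we get
\[
\norm{r(s)} \leq \ee^{s\omega}\, \frac{s^{k-1}}{(k-1)!}\, \norm{A}^k \norm{W}.
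\]
The error $d(s) = \ee^{sA}W - \ee^{sA_k}W$ satisfies $\dot d = Ad + r$ and
$d(0) = 0$. Hence
\[
\norm{d(s)} \leq \int_0^s \ee^{(s-\tau)\omega}\norm{r(\tau)} \dd\tau
\leq \ee^{s\omega}\, \frac{s^k}{k!}\, \norm{A}^k \norm{W}. \qedhere
\]
\end{proof}

\subsection{The method}

The approximation of~\cite[Algorithm~1]{KM} is $X_k(t) = V_kY_k(t)V_k^T$, where
\begin{equation} \label{eq:small}
\dot Y_k = H_kY_k + Y_kH_k^T + V_k^TQV_k - Y_kV_k^TSV_kY_k,
\qquad Y_k(0) = V_k^TX_0V_k .
\end{equation}
This is again a DRE of the form \eqref{eq:DRE}, so $Y_k(t)$ exists for all
$t \geq 0$. Multiply \eqref{eq:small} by $V_k$ on the left and by $V_k^T$ on the
right. Since $PZ = Z$ and $PC = C$, the result is
\begin{equation} \label{eq:lifted}
\dot X_k = A_kX_k + X_kA_k^T + Q - X_kSX_k, \qquad X_k(0) = X_0 .
\end{equation}
Thus the method replaces $A$ by $A_k$ in \eqref{eq:DRE} and leaves $X_0$, $Q$
and $S$ unchanged.

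\section{A priori error analysis} \label{sec:error}

\subsection{Error bound for the Riccati equation}

\begin{theorem} \label{thm:main}
Let $A \in \mathbb{R}^{n\times n}$, $X_0 = ZZ^T$ and $Q = CC^T$, and let $S$ be
symmetric positive semidefinite. Let $k \geq 1$, and let $V_k$ have orthonormal
columns with $\mathcal{K}_k(A,[\,Z \;\, C\,]) \subset \mathrm{R}(V_k)$. Let $X$
and $Y_k$ solve \eqref{eq:DRE} and \eqref{eq:small}, and put
$X_k = V_kY_kV_k^T$. Then, for all $t \geq 0$,
\[
\norm{X(t) - X_k(t)} \leq
2\,\ee^{2t\omega}\Big(1 + \sqrt{t\norm{S}\alpha(t)}\Big)^2
\norm{A}^k \left( \frac{t^k}{k!}\norm{X_0}
 + \frac{t^{k+1}}{(k+1)!}\norm{Q} \right),
\]
where $\omega = \max\{0,\mu(A)\}$ and $\alpha(t)$ is given by
\eqref{eq:alpha_beta}.
\end{theorem}

\begin{proof}
Write $S = BB^T$, and fix $t$ and a unit vector $x$. Let $y_k$ and $J_k$ denote
the state \eqref{eq:state} and the cost \eqref{eq:cost} with $A_k$ in place of
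$A$. By Lemma~\ref{lem:LQR}, equation \eqref{eq:lifted} and
$\mu(A_k) \leq \omega$,
\begin{equation} \label{eq:minima}
\big| x^T\big(X(t) - X_k(t)\big)x \big|
= \Big| \min_{\mathcal{U}} J - \min_{\mathcal{U}} J_k \Big|
\leq \sup_{u \in \mathcal{U}} |J(u) - J_k(u)| .
\end{equation}

Let $u \in \mathcal{U}$ drive both systems. The Cauchy--Schwarz inequality gives
\[
\norm{x} + \int_0^t \norm{Bu(\tau)} \dd\tau
\leq 1 + \sqrt{t\norm{S}\alpha(t)} =: \rho .
\]
Let $W \in \{Z,C\}$ and $0 \leq s \leq t$. By variation of constants,
\[
W^T\big(y(s) \pm y_k(s)\big)
= G_\pm(s)^T x + \int_0^s G_\pm(s-\tau)^T Bu(\tau) \dd\tau,
\qquad G_\pm(s) := \big(\ee^{sA} \pm \ee^{sA_k}\big)W .
\]
On $[0,s]$ we have $\norm{G_+} \leq 2\ee^{t\omega}\norm{W}$ and, by
Lemma~\ref{lem:exp}, $\norm{G_-} \leq \varepsilon(s)\norm{W}$, where
$\varepsilon(s) = \ee^{t\omega}s^k\norm{A}^k/k!$. The identity
$\norm{a}^2 - \norm{b}^2 = (a+b)^T(a-b)$ therefore yields
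\[
\Big| \norm{W^Ty(s)}^2 - \norm{W^Ty_k(s)}^2 \Big|
\leq 2\,\ee^{t\omega}\rho^2\,\varepsilon(s)\norm{W}^2 .
\]
In $J(u) - J_k(u)$ the terms $\norm{u(s)}^2$ cancel. Applying the last bound
with $W = Z$ at $s = t$, and with $W = C$ under the integral, we obtain
\begin{equation} \label{eq:costs}
|J(u) - J_k(u)| \leq 2\,\ee^{t\omega}\rho^2
\Big( \varepsilon(t)\norm{X_0} + \norm{Q}\int_0^t \varepsilon(s) \dd s \Big).
\end{equation}
The right hand side equals $2\ee^{2t\omega}\rho^2\beta_k(t)$. Since
$X(t) - X_k(t)$ is symmetric, its norm is the maximum of the left hand side of
\eqref{eq:minima} over unit vectors $x$. This proves the theorem.
\end{proof}

For $S = 0$, Theorem~\ref{thm:main} is the Lyapunov bound
of~\cite[Thm.~4.1]{KM} with the constant $2$ in place of $4$.

\subsection{Comparison with the bound of Koskela and Mena}

\begin{corollary} \label{cor:KM}
Under the assumptions of Theorem~\ref{thm:main}, and with $c(t)$ as in
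\eqref{eq:KM_constant},
\[
\norm{X(t) - X_k(t)} \leq \max\{1,\ee^{2t\mu(A)}\}\, c(t)\,\beta_k(t).
\]
In particular, \eqref{eq:KM} holds whenever $\mu(A) \leq 0$.
\end{corollary}

\begin{proof}
With $\theta = t\norm{S}\alpha(t)$ we have
$2(1+\sqrt{\theta})^2 \leq 4(1+\theta) \leq 4\ee^{\theta} \leq c(t)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also gives \eqref{eq:KM} unchanged when
$0 < 16\mu(A) \leq \norm{S}\alpha(t)$. Indeed, the quadratic
$\sqrt{2}\,(1 + 7z^2/16) - 1 - z$ is positive, as its discriminant is
$1 - \frac74(2-\sqrt{2}) < 0$. Taking $z = \sqrt{\theta}$ gives
$2(1+\sqrt{\theta})^2 \leq 4(1+7\theta/16)^2 \leq 4\ee^{7\theta/8}$, while
$\ee^{2t\omega} \leq \ee^{\theta/8}$ by assumption.
\end{remark}

\subsection{Necessity of the exponential factor} \label{subsec:example}

Fix $k \geq 1$ and let $n = k+1$. Let $A$ be the cyclic shift, with
$Ae_j = e_{j+1}$ for $j<n$ and $Ae_n = e_1$. Take $Z = e_1$ and $Q = S = 0$.
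Then $\norm{A} = \mu(A) = 1$, and the right hand side of \eqref{eq:KM} is
$4t^k/k!$.

The Krylov basis is $V_k = [\,e_1 \, \cdots \, e_k\,]$, and $A_k$ is nilpotent.
Hence $X_k(t) = \ee^{tA_k}e_1e_1^T\ee^{tA_k^T}$ is a polynomial in $t$. On the
other hand, $X(t) = \ee^{tA}e_1e_1^T\ee^{tA^T}$, and the unit vector
$v = n^{-1/2}(1,\ldots,1)^T$ satisfies $A^Tv = v$. Therefore
\[
\norm{X(t) - X_k(t)} \geq v^TX(t)v - v^TX_k(t)v
= \frac{\ee^{2t}}{k+1} - v^TX_k(t)v .
\]
So \eqref{eq:KM} fails for large $t$. It still fails if its right hand side is
multiplied by $\ee^{\gamma t\mu(A)}$ with any fixed $\gamma < 2$. For a concrete
instance take $k=1$ and $t=2$: the $(2,2)$ entry of the error is
$\sinh^2 2 > 13$, whereas \eqref{eq:KM} gives the bound $8$. At a fixed $t$ both
sides of \eqref{eq:KM} depend continuously on $S$, so the failure persists for
$S = \delta I$ with small $\delta > 0$.

\section{Conclusions and Outlook} \label{sec:conclusions}

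For symmetric positive semidefinite $X_0$, $Q$ and $S$, and an exactly solved
projected equation, superlinear convergence of the Krylov approximation follows
from a completion of squares and one bound for the matrix exponential. The
resulting estimate strengthens the theorem of Koskela and Mena, once that
theorem is corrected by the factor $\ee^{2t\mu(A)}$ for $\mu(A)>0$.

The proof of Theorem~\ref{thm:main} uses the subspace only through $PZ = Z$,
$PC = C$ and Lemma~\ref{lem:exp}. Suppose that $P$ is any orthogonal projector
with the first two properties, and that
$\norm{\ee^{sA}W - \ee^{sPAP}W} \leq \varepsilon(s)\norm{W}$ for
$W \in \{Z,C\}$ and $0 \leq s \leq t$, with $\varepsilon$ nondecreasing. Then
the same proof bounds the Riccati error by the right hand side of
\eqref{eq:costs}. Bounds of this form for rational or extended Krylov subspaces
would therefore carry over directly to the DRE.

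\end{document}
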